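# On network structure and the optimal rate of gradient convergence in deep learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ithapu, Ravi and Singh bounded the expected squared gradient of sigmoid networks trained by randomly stopped backpropagation. After $n$ backpropagations their bounds decay as $n^{-1/2}$. Variance reduction has since improved this to $n^{-2/3}$, which is optimal for dimension-free black-box methods. We show that sigmoid networks admit faster rates, for every data distribution and every dropout rate, with all preprocessing counted. For every box-constrained multi-layer network we obtain $\tilde O(1/n)$ and prove a matching $\Omega(1/n)$ lower bound. With constants polynomial in the layer lengths we obtain $\tilde O(n^{-2/(3-1/\Gamma)})$, where $\Gamma\ge1$ is a product of layer gains. We also improve on $n^{-2/3}$ for denoising autoencoders and for single-layer networks with unconstrained weights.

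## I. Introduction

Deep networks are trained on nonconvex objectives, so guarantees that hold for arbitrary data usually concern the size of the gradient. Ithapu, Ravi and Singh [1] asked how such guarantees depend on the architecture. They adapted the randomized stochastic gradient (RSG) method of [2] to single-layer networks (their Theorem III.1), denoising autoencoders (Theorem IV.1), and multi-layer networks with pretraining and dropout (Corollaries V.1 and VI.1). With $N$ iterations and batch size $B$, each of these bounds on the expected squared gradient is at best of order $n^{-1/2}$, where $n=BN$.

In these results the architecture affects only the constants. The same holds for the best general rate now available, the $n^{-2/3}$ of variance reduction [3]–[5]. We ask whether the structure of a network can improve the *exponent*.

*Overview:* A sigmoid network depends smoothly on the training example, including its dropout masks. We use this to select small batches that approximate the objective better than random batches of the same size, at all weights simultaneously. Small batches are evaluated often and large ones rarely. The iteration is stopped at random, as in RSG.

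Our **contributions** are as follows. Here $n$ is the total work, measured in backpropagations, and $\Gamma$ is the gain defined in (1).

**(a)** Every box-constrained network, with or without dropout and pretraining, admits the rate $\tilde O(1/n)$. For every box-constrained multi-layer architecture this is optimal up to logarithms.

**(b)** The rate $\tilde O(n^{-2/(3-1/\Gamma)})$ holds with a constant polynomial in the layer lengths and in $\Gamma$. This is the optimal rate when $\Gamma=1$. For entire activations, such as the Gaussian distribution function, the rate $\tilde O(1/n)$ holds at every fixed gain with a constant polynomial in the layer lengths.

**(c)** The unconstrained single-layer network of [1, Theorem III.1] with $d_x$ inputs admits the rate $\tilde O(n^{-(2d_x+2)/(3d_x+2)})$.

Each of these exponents exceeds $2/3$. Theorem V.1 is the main result, and all proofs are in the Appendix.

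### A. Related Work

The rate $n^{-2/3}$ is due to [3], [4], and it extends to constrained problems [5]; see [6] for a recent comparison. It is optimal among dimension-free black-box guarantees, even with stochastic higher derivatives [7], [8]. Those lower bounds do not apply to our method, which inspects the examples. Smoothness constants of deep networks are computed in [9], and projected dropout is analyzed in [10].

The closest work on batch selection is by Karnin and Liberty [11]. They show that a single sigmoid unit with unit-norm inputs and weights has coresets of size $O(\sqrt d/\epsilon)$ at accuracy $\epsilon$. Balancing and thinning have been used to reorder finite training sets [12], [13]. Smoothness in the data has been used for strongly convex problems with low-dimensional inputs [14], and for determinantal mini-batches, whose advantage shrinks with the dimension [15]. To our knowledge, none of these works improves on $n^{-2/3}$ for the population objective of a deep network.

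Several of our tools are borrowed:

- Batches are halved by the self-balancing walk [16] in its kernel form [17], or by low-crossing matchings as in [18].
- The recursion that builds the batches is a variant of Compress [19].
- The gradient estimator has the form of delayed multilevel Monte Carlo [20], and is related to nested variance reduction [4].
- Kernels of the form $1/(1-\langle u,u'\rangle)$ were applied to sigmoids and networks in [21], [22]. Their row contraction property is classical [23].

The new ingredients are a halving bound for deep networks with masks at every gain (Lemma C.3), and an analysis that turns halving bounds into convergence rates (Theorem II.1).

## II. Preliminaries

### A. Notation

An example $\eta=(\mathbf x,\mathbf y,\mathbf z)$ consists of an input $\mathbf x\in[0,1]^{d_x}$, an output $\mathbf y\in[0,1]^{d_y}$, and binary masks $\mathbf z$. Examples are drawn independently from an arbitrary distribution. This includes Bernoulli masks with any rates, and all-one masks (no dropout). Write $\sigma(t)=1/(1+e^{-t})$, and let $*$ be the entrywise product. We consider the three classes of [1].

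- **1-NN:** $\mathcal L=\|\mathbf y-\sigma(\mathbf W(\mathbf x*\mathbf z))\|^2$.
- **DA:** $\mathcal L=\|\mathbf x-\sigma(\mathbf W^T\sigma(\mathbf W(\mathbf x*\mathbf z)))\|^2$, with $\mathbf W\in[-w_m,w_m]^{d_h\times d_x}$ and $\mathbf y=\mathbf x$.
- **$L$-NN:** $\mathcal L=\|\mathbf y-\mathbf h^L\|^2$, where $\mathbf h^0=\mathbf x$ and $\mathbf h^l=\sigma(\mathbf W_l(\mathbf h^{l-1}*\mathbf z^l))$. Here $d_0=d_x$, $d_L=d_y$, and $\mathbf W_l\in[-w_l,w_l]^{d_l\times d_{l-1}}$ with $w_l>0$ for every $l\le L$.

For an $L$-NN put $d=\max_l d_l$, and define the layer gains and the *gain* by

$$\kappa_l=d_{l-1}w_l,\qquad \Gamma=\prod_{l=1}^L\max(1,\kappa_l).\tag{1}$$

Let $p$ be the number of weights and $\mathcal W\subseteq\mathbb R^p$ the feasible set. Put $\ell=\mathcal L-\|\mathbf y\|^2$ and $f(\mathbf W)=\mathbb E\,\ell(\eta;\mathbf W)$, which is the risk up to an additive constant. The size of the projected gradient is

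$$\|\nabla\tilde f(\mathbf W)\|=\min\{\|\nabla f(\mathbf W)+\mathbf n\|:\ \mathbf n\text{ in the normal cone of }\mathcal W\text{ at }\mathbf W\}.$$

This equals $\|\nabla f\|$ at interior points, and it dominates the usual gradient mapping at every stepsize.

One *unit of work* is $O(p)$ real operations, the cost of drawing or backpropagating one example. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithms.

### B. Roadmap

Random signs make a signed sum of $b$ losses have variance of order $b$. We look for signs that reduce this to $b^{1-\omega}$. For $\mathcal U\subseteq\mathbb R^p$, let
$$\mathcal U_\rho=\{\mathbf W+\Delta:\ \mathbf W\in\mathcal U,\ \Delta\in\mathbb C^p,\ \|\Delta\|<\rho\}.$$

**Definition 1 ($(\omega,A,\rho)$-halving).** Let $\omega\in(0,1]$. A network admits $(\omega,A,\rho)$-halving if the following hold.

(i) Each $\ell(\eta;\cdot)$ is holomorphic on $\mathcal W_\rho$, with $|\ell|\le A$ there.

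(ii) There is a randomized procedure which, given $c\ge1$ and examples $\eta_1,\dots,\eta_b$ with $b$ even, uses $O(b^2)$ units and declares failure with probability at most $be^{-c/2}$. Otherwise it returns signs $s_i=\pm1$ with $\sum_i s_i=0$. For all $\mathbf W\in\mathcal W_\rho$ and $\lambda\in\mathbb C$,

$$\mathbb E\Big[\mathbb 1_{\rm success}\exp\Big(\mathrm{Re}\,\lambda\sum_i s_i\,\ell(\eta_i;\mathbf W)\Big)\Big]\le\exp\big(c|\lambda|^2A^2b^{1-\omega}/2\big).\tag{2}$$

To *halve* a list is to keep the examples with $s_i=1$. The procedure does not see $\mathbf W$.

**Thinned RSG.** Fix $\mathbf W^0\in\mathcal W$, $\delta\in(0,1)$, and $N=4^J$ with $J\ge1$. Set

$$\Lambda=\log(8N/\delta),\qquad c=2\Lambda,\qquad Q=7A\sqrt{p\Lambda^3},\qquad\gamma=\frac{\rho^2}{96JQ}.$$

1. *Batches.* A level-$0$ batch is one fresh example. A level-$j$ batch is made by concatenating four independent level-$(j-1)$ batches. If $\lfloor\omega j\rfloor>\lfloor\omega(j-1)\rfloor$, the result is then cut into blocks of length $2^j$, and each block is halved. Build one batch of each level $j=0,\dots,J$, and let $f_j$ be the average of $\ell$ over it. If any halving fails, return $\mathbf W^0$.
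2. *Updates.* For $k=0,\dots,N-1$, put $k_j=2^j\lfloor k/2^j\rfloor$ and
$$G^k=\nabla f_0(\mathbf W^k)+\sum_{j=1}^J\nabla(f_j-f_{j-1})(\mathbf W^{k_j}),\qquad \mathbf W^{k+1}=P_{\mathcal W}(\mathbf W^k-\gamma G^k).$$
Here $P_{\mathcal W}$ is the Euclidean projection. The $j$th term is recomputed only once every $2^j$ iterations.
3. *Stopping.* Return $\mathbf W^R$, with $R$ uniform on $\{1,\dots,N\}$.

**Theorem II.1 (Thinned RSG).** *Suppose the network admits $(\omega,A,\rho)$-halving. Thinned RSG draws at most $4N/3$ examples and uses $O(N^{(3-\omega)/2}\log N)$ units of work. With probability at least $1-\delta$ over the batches,*

$$\mathbb E_R\|\nabla\tilde f(\mathbf W^R)\|^2\le\frac{10^4\,pA^2\Lambda^3}{\rho^2N},\qquad \max_{k\le N}f(\mathbf W^k)\le f(\mathbf W^0)+\frac{2Q}{\sqrt N}.\tag{3}$$

*Given a budget of $n$ units, take $\delta=1/N$ and the largest affordable $N$. Then*

$$\mathbb E\|\nabla\tilde f(\mathbf W^R)\|^2=O\Big(\frac{pA^2}{\rho^2}\cdot\frac{\log^4n}{n^{2/(3-\omega)}}\Big).\tag{4}$$

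All budgets below are used in this way, and are assumed large enough to afford $N=4$.

**Why track the objective?** Saturating the sigmoids makes the gradient small without learning anything. The second inequality in (3) shows that the output is, up to a vanishing error, no worse than the initialization. It accompanies every upper bound below.

## III. Single-layer Networks

We begin in the setting of [1, Theorem III.1], with no constraint on the weights.

**Theorem III.1 (1-NN, Unconstrained Weights).** *Let $\mathcal W=\mathbb R^{d_y\times d_x}$. Apply thinned RSG to each row of $\mathbf W$, with $\omega=1/(d_x+1)$. With $n$ units of work in total,*

$$\mathbb E\|\nabla f(\mathbf W^R)\|^2\le\frac{C(d_x)\,d_y\log^4n}{n^{(2d_x+2)/(3d_x+2)}},$$

*where $C(d_x)$ depends only on $d_x$.*

*Remarks:* The bound is uniform over distributions and initializations. Its exponent exceeds $2/3$ for every $d_x$, but we do not claim that it is optimal. A box constraint gives more.

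**Corollary III.2 (1-NN, Box Constraint).** *Let $\mathcal W=[-w_m,w_m]^{d_y\times d_x}$ and $\Gamma=\max(1,d_xw_m)$. With $n$ units of work, thinned RSG achieves*

$$\mathbb E\|\nabla\tilde f(\mathbf W^R)\|^2\le C\,\Gamma^2d\,d_xd_y^3\,\log^4n\cdot\min\Big\{\frac{1}{n^{2/(3-1/\Gamma)}},\ \frac{\lceil\Gamma\rceil^{d_x}}{n}\Big\}.$$

## IV. Unsupervised Pretraining

The next result has the hypotheses of [1, Theorem IV.1]. The integer $q$ is the resolution of a grid used in selecting the batches.

**Theorem IV.1 (DA, Any Denoising Rate).** *Let $\Gamma=\max(1,d_xw_m)\max(1,d_hw_m)$ and $d=\max(d_x,d_h)$. For an integer $q\ge1$, put $\omega=\min(1,q/\Gamma)$. With $n$ units of work, thinned RSG achieves*

$$\mathbb E\|\nabla\tilde f(\mathbf W^R)\|^2\le\frac{C\,e^{da}\log^4n}{n^{2/(3-\omega)}},\qquad e^{da}=q^{d_x}\,\Gamma^2d\,d_x^3d_h .$$

*Remarks:* The bound in [1] has the form $O(1/N+1/B)$, so error $1/N$ requires about $N$ backpropagations per iteration. When $\omega=1$, thinned RSG reaches $\tilde O(1/N)$ with an average of $O(\log N)$ per iteration.

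## V. Multi-layer Networks with Dropout

Fix an integer $q\ge1$ and divide $[0,1]$ into $q$ equal intervals. Two examples lie in the same *cell* if each coordinate of $(\mathbf x*\mathbf z^1,\mathbf z^2,\dots,\mathbf z^L)$ falls in the same interval for both. Let $M$ be a known upper bound on the number of cells of positive probability. One may always take

$$M=q^{d_x}\min(q,2)^{d_1+\dots+d_{L-1}},$$

and $M=q^{d_x}$ if no hidden units are dropped.

**Theorem V.1 (Multi-layer Network, Any Dropout Rates).** *Every $L$-NN admits $(\omega,A,\rho)$-halving with*

$$\omega=\min(1,q/\Gamma),\qquad A=96\cdot2^Ld_y\sqrt M,\qquad\rho=\big(60\cdot2^L\Gamma\sqrt d\big)^{-1}.$$

*Consequently, from any $\mathbf W^0\in\mathcal W$ and with $n$ units of work, thinned RSG achieves*

$$\mathbb E\|\nabla\tilde f(\mathbf W^R)\|^2\le\frac{C\,e^m\log^4n}{n^{2/(3-\omega)}},\qquad e^m=16^LM\,\Gamma^2d\,d_y^2\,p.\tag{5}$$

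*Remarks:* Taking $q=\lceil\Gamma\rceil$ gives $\tilde O(1/n)$ for every network. Taking $q=1$ gives $M=1$, a constant polynomial in the layer lengths, and the exponent $2/(3-1/\Gamma)$. The two choices coincide when $w_l\le1/d_{l-1}$ for all $l$. Without hidden dropout, and for fixed $d_x$ and $L$, the first choice is also polynomial in the hidden lengths and in the box sizes.

The initialization may come from layer-wise pretraining on independent examples. The quality of that pretraining plays no role in (5).

These rates do not come from convexity. Take $L\ge2$, $\mathbf x=\mathbf 1$, $\mathbf y=\mathbf 1$ and no dropout. At $\mathbf W=0$, the Hessian block of $\mathbf W_{L-1}$ vanishes and its mixed block with $\mathbf W_L$ does not. Hence $f$ is nonconvex on every box.

The dependence of the exponent on $\Gamma$ enters our proof through the complex poles of $\sigma$. It disappears for activations without poles.

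**Corollary V.2 (Entire Activations).** *Replace $\sigma$ by an entire function that is real on $\mathbb R$, such as the Gaussian distribution function. With $n$ units of work, thinned RSG achieves*
$$\mathbb E\|\nabla\tilde f(\mathbf W^R)\|^2\le \frac{C'\,d\,d_y^2\,p\,\log^4n}{n},$$
*where $C'$ depends only on the activation and on $\kappa_1,\dots,\kappa_L$.*

Finally, for sigmoid networks no method can improve on $1/n$, even with unlimited computation.

**Theorem V.3 (Lower Bound).** *Fix any $L$-NN, with independent Bernoulli masks whose retention probabilities are positive. There is $c_0>0$ such that, for every $n\ge1$ and every estimator $\hat{\mathbf W}\in\mathcal W$ based on $n$ examples, some distribution of $(\mathbf x,\mathbf y)$ has $\mathbb E\|\nabla\tilde f(\hat{\mathbf W})\|^2\ge c_0/n$.*

*Remarks:* Theorems V.1 and V.3 determine the optimal exponent for every box-constrained $L$-NN. They do not determine the optimal constant. Ours is larger than that of variance reduction, so (5) is the better bound only beyond a network-dependent budget. We leave open whether the logistic sigmoid admits $\tilde O(1/n)$ with polynomial constants at large gain. Deep networks with unconstrained layers are not covered.

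## Appendix: Proofs

### A. Proof of Theorem II.1

*Work.* A level-$j$ batch consumes $4^j$ examples, so at most $4N/3$ are drawn. Its size is $B_j=2^{2j-\lfloor\omega j\rfloor}$, and

$$2^{(2-\omega)j}\le B_j\le2\cdot2^{(2-\omega)j}.$$

At a halving level the concatenation has length $2B_j$, a multiple of $2^j$. Halving its blocks costs $O(B_j2^j)=O(2^{(3-\omega)j})$. Since $2^{3-\omega}\ge4$, the whole recursion costs $O((j+1)2^{(3-\omega)j})$.

The $j$th term of $G^k$ is computed $N/2^j$ times, at cost $O(B_j)$ each. Adding the terms and projecting costs $O(J)$ per iteration. The total is $O(JN^{(3-\omega)/2})$.

*Accuracy at one point.* Halving $b$ examples discards $b/2$ of them, so the lengths of all halved blocks sum to at most $8N/3$. The probability of any failure is therefore at most $(8N/3)e^{-\Lambda}=\delta/3$.

Let $Z_j=f_j-f$, and let $\mathcal S_j$ be the event that the level-$j$ batch is built without failure. We claim that for $\mathbf W\in\mathcal W_\rho$ and $\lambda\in\mathbb C$,

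$$\mathbb E\big[\mathbb 1_{\mathcal S_j}e^{\mathrm{Re}\,\lambda Z_j(\mathbf W)}\big]\le e^{|\lambda|^2\nu_j/2},\qquad\nu_j=c(j+1)A^24^{-j}.\tag{6}$$

For $j=0$ this is Hoeffding's lemma. Averaging four independent batches divides the parameter by four. Halving changes the average by $\sum_i s_i\ell(\eta_i;\mathbf W)/(2B_j)$. Conditionally on the concatenated list, (2) shows that this adds at most

$$\frac{2B_j}{2^j}\cdot\frac{cA^22^{(1-\omega)j}}{4B_j^2}\le cA^24^{-j}$$

to the parameter. This proves (6).

*Uniform accuracy.* Let $X$ be the real or imaginary part of $Z_j(\mathbf W)$. For a standard Gaussian $g$ we have $e^{X^2/(4\nu_j)}=\mathbb E_g\,e^{gX/\sqrt{2\nu_j}}$. Hence (6) gives $\mathbb E[\mathbb 1_{\mathcal S_j}e^{X^2/(4\nu_j)}]\le\sqrt2$. By Cauchy–Schwarz,
$$\mathbb E\big[\mathbb 1_{\mathcal S_j}e^{|Z_j(\mathbf W)|^2/(8\nu_j)}\big]\le\sqrt2 .$$

Let $\mathcal V=\{\mathbf W\in\mathcal W:\|\mathbf W-\mathbf W^0\|\le N\rho\}$, a convex set. Since $Z_j$ is holomorphic, $e^{|Z_j|^2/(8\nu_j)}$ is subharmonic. Its value at a point of $\mathcal V_{\rho/2}$ is at most its mean over the surrounding ball of radius $\rho/2$. That ball lies in $\mathcal V_\rho$, which in turn lies in a ball of radius $(N+1)\rho$ in $\mathbb C^p$. By Fubini's theorem,

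$$\mathbb E\Big[\mathbb 1_{\mathcal S_j}\sup_{\mathcal V_{\rho/2}}e^{|Z_j|^2/(8\nu_j)}\Big]\le\sqrt2\,(2N+2)^{2p}\le\sqrt2\,e^{2p\Lambda}.$$

By Markov's inequality, the event that $\mathcal S_j$ holds and $\sup|Z_j|^2>24p\Lambda\nu_j$ has probability at most $\sqrt2e^{-\Lambda}$. Note that $J+1\le\min(N,\Lambda)$. So, with probability at least $1-\delta$, nothing fails and $|Z_j|\le Q2^{-j}$ on $\mathcal V_{\rho/2}$ for all $j\le J$.

We work on this event. Cauchy's estimates along real directions give, on $\mathcal V$,

$$|Z_j|\le\frac Q{2^j},\qquad\|\nabla Z_j\|\le\frac{2Q}{\rho\,2^j},\qquad\|\nabla^2Z_j\|\le\frac{8Q}{\rho^22^j}.\tag{7}$$

They also give $\|\nabla\ell\|\le A/\rho$ and $\|\nabla^2\ell\|\le2A/\rho^2\le1/(4\gamma)$ on $\mathcal W$. Each step has length at most $\gamma(2J+1)A/\rho\le\rho$, so all iterates lie in $\mathcal V$.

*Error from delays.* Put
$$r_k=\|\mathbf W^{k+1}-\mathbf W^k\|,\qquad S_t=\sum_{k<t}r_k^2,\qquad \varepsilon_k=\|G^k-\nabla f_J(\mathbf W^k)\|.$$
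By (7), $\nabla(f_j-f_{j-1})$ is Lipschitz on $\mathcal V$ with constant $24Q2^{-j}/\rho^2$. Since $f_J=f_0+\sum_j(f_j-f_{j-1})$,

$$\varepsilon_k\le\frac1{4\gamma J}\sum_{j=1}^J2^{-j}\sum_{i=k_j}^{k-1}r_i .$$

For fixed $j$, the inner sum has at most $2^j$ terms, and each $r_i$ occurs for at most $2^j$ values of $k$. Cauchy–Schwarz therefore gives $\sum_{k<t}\big(2^{-j}\sum_{i=k_j}^{k-1} r_i\big)^2\le S_t$. By the triangle inequality in $\ell_2$,

$$\Big(\sum_{k<t}\varepsilon_k^2\Big)^{1/2}\le\frac{\sqrt{S_t}}{4\gamma}.\tag{8}$$

*Descent.* The projection satisfies $\langle G^k,\mathbf W^{k+1}-\mathbf W^k\rangle\le-r_k^2/\gamma$. Hence

$$f_J(\mathbf W^{k+1})-f_J(\mathbf W^k)\le-\frac{r_k^2}{\gamma}+\varepsilon_kr_k+\frac{r_k^2}{8\gamma}.$$

Summing and using (8) gives $f_J(\mathbf W^t)\le f_J(\mathbf W^0)-S_t/(2\gamma)$. Together with $|Z_J|\le Q/\sqrt N$, this is the second inequality in (3). Since $|f_J|\le A$, it also gives $S_N\le4\gamma A$.

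*Stationarity.* The vector $-G^k-(\mathbf W^{k+1}-\mathbf W^k)/\gamma$ lies in the normal cone at $\mathbf W^{k+1}$. Therefore

$$\|\nabla\tilde f(\mathbf W^{k+1})\|\le\|\nabla f(\mathbf W^{k+1})-G^k\|+\frac{r_k}\gamma\le\frac{2Q}{\rho\sqrt N}+\varepsilon_k+\frac{5r_k}{4\gamma}.$$

By (8), the $\ell_2$ norm of the left side over $k<N$ is at most $2Q/\rho+3\sqrt{A/\gamma}$. Since $JA\le Q/7$, this is at most $14Q/\rho$. Squaring and dividing by $N$ completes the proof of (3).

Finally, $\|\nabla\tilde f\|\le A/\rho$ everywhere on $\mathcal W$. With $\delta=1/N$, the exceptional event contributes at most $A^2/(\rho^2N)$ to the expectation. A budget of $n$ affords $N=\Omega((n/\log n)^{2/(3-\omega)})$, which gives (4). ∎

### B. Proof of Theorem III.1

The objective is a sum of separate objectives for the rows of $\mathbf W$, and a unit of work for one row is a $1/d_y$ fraction of a unit for the network. So it suffices to treat $d_y=1$. Put $\mathbf v=\mathbf x*\mathbf z$ and $D=d_x+1$, and regard examples as points $(\mathbf v,y)\in\mathbb R^D$.

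We use Matoušek's partition theorem [24], with class size two. *For fixed $D\ge2$, any $b\ge3$ distinct points of $\mathbb R^D$ can be divided in $O_D(b^2)$ time into classes of two or three points, so that for every hyperplane only $O_D(b^{1-1/D})$ classes have points strictly on both sides.*

Given an even number $b$ of examples, first pair off identical ones. Partition the rest, pair two points in each class, and repeat on the leftover points, which are at most a third of them. This gives a perfect matching in which any hyperplane strictly separates at most $C_Db^{1-1/D}$ pairs. Give the two points of each pair opposite signs, using independent fair coins. This procedure never fails.

Let $\rho=1/(4\sqrt{d_x})$. For real $\mathbf W$ and complex $\Delta$ with $\|\Delta\|<\rho$, put $u=\sigma(\mathbf W\mathbf v)\in[0,1]$ and $t=\Delta\mathbf v$, so that $|t|\le1/4$. Then

$$\sigma((\mathbf W+\Delta)\mathbf v)=\frac{ue^t}{1+u(e^t-1)},\qquad|e^t-1|<\tfrac13 .$$

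Thus $\ell$ is holomorphic on $\mathcal W_\rho$. It is also a bounded Lipschitz function of $(u,t,y)$, with absolute constants. For two examples $\eta,\eta'$ it follows that

$$|\ell(\eta;\mathbf W+\Delta)-\ell(\eta';\mathbf W+\Delta)|^2\le C\sum_\psi|\psi(\eta)-\psi(\eta')|,$$

where $\psi$ ranges over the $D+1$ functions $\sigma(\mathbf W\mathbf v),v_1,\dots,v_{d_x},y$.

Each $\psi$ takes values in $[0,1]$ on examples. Either it is constant or its level sets are hyperplanes. Moreover, $|\psi(\eta)-\psi(\eta')|$ is the measure of the set of levels strictly between the two values. Its sum over the matched pairs is therefore at most $C_Db^{1-1/D}$.

Hoeffding's lemma now gives (2), with $\omega=1/D$ and $A$ depending only on $D$. Theorem II.1 finishes the proof. ∎

### C. Proof of Theorem V.1

Fix $b$ examples from cells of positive probability. We identify functions of the example with vectors in $\mathbb C^b$, multiplied entrywise.

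Put $\mathbf v^1=\mathbf x*\mathbf z^1$, $\mathbf v^l=\mathbf z^l$ for $2\le l\le L$, and $\mathbf v^{L+1}=\mathbf y$, so that $\mathbf v^l\in[0,1]^{d_{l-1}}$. Since $\mathbf x$ is absorbed into $\mathbf v^1$, we reset $h^0_k\equiv1$. The network becomes

$$a^l_j=\sum_k(\mathbf W_l)_{jk}\,v^l_k\,h^{l-1}_k,\qquad h^l_j=\sigma(a^l_j).$$

For $l\le L$, let $\tau_l=1/q$, and let $m^l_k$ be the midpoint of the grid interval containing $v^l_k$. Let $\tau_{L+1}=1$ and $m^{L+1}_k=1/2$. Define $\mathbf u^l$ by

$$v^l_k=m^l_k+\tau_l\sqrt{d_{l-1}/3}\;u^l_k.\tag{9}$$

Then $\|\mathbf u^l\|^2\le3/4$. Each $m^l_k$ is constant on cells and lies in $[0,1-\tau_l/2]$. Define the $b\times b$ matrix

$$K_{ii'}=\mathbb 1[i=i']+\mathbb 1[\eta_i,\eta_{i'}\text{ share a cell}]\prod_{l=1}^{L+1}\frac1{1-\langle\mathbf u^l(\eta_i),\mathbf u^l(\eta_{i'})\rangle}.$$

Each entry costs $O(1)$ units, and $K_{ii}\le4^{L+2}$.

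Expand the geometric series. By the Schur product theorem, every term is positive semidefinite. The constant term is the cell indicator matrix, which dominates $\mathbf 1\mathbf 1^T/M$ by Cauchy–Schwarz. Hence

$$K\succeq I,\qquad\mathbf 1^TK^{-1}\mathbf 1\le M.\tag{10}$$

For $g\in\mathbb C^b$, $\xi\in\mathbb C$ and $\theta\in[0,1]$, define

$$T_\xi g=K^{-\xi/2}\,\mathrm{diag}(g)\,K^{\xi/2},\qquad\|g\|_\theta=\|T_\theta g\|,\qquad[g]_\theta=\|\mathrm{Im}\,T_\theta g\|.$$

Matrix norms are operator norms, and $\mathrm{Im}\,X=(X-X^*)/(2i)$. The norm $\|\cdot\|_\theta$ is submultiplicative, and it dominates both $[g]_\theta$ and $\max_i|g_i|$.

The map $\xi\mapsto T_\xi g$ is entire and bounded on vertical strips. An imaginary shift of $\xi$ conjugates it by a unitary matrix that does not depend on $g$.

**Lemma C.1 (Linear Step).** *Let $a=\sum_k\beta_kv^l_kg_k$, with $\beta\in\mathbb C^{d_{l-1}}$ and $g_k\in\mathbb C^b$. Put $\kappa=\sqrt{d_{l-1}}\,\|\beta\|$. Then $\|a\|_\theta\le2\kappa\max_k\|g_k\|_\theta$. If $\beta$ is real, then also*

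$$[a]_\theta\le\kappa\Big((1-\tau_l/2)\max_k[g_k]_\theta+\frac{\tau_l}{\sqrt3}\max_k\|g_k\|_\theta\Big).$$

*Proof.* Let $U_k=\mathrm{diag}(u^l_k)$. The matrix $K-\sum_kU_kKU_k$ has entries $K_{ii'}\big(1-\langle\mathbf u^l(\eta_i),\mathbf u^l(\eta_{i'})\rangle\big)$. It is a positive diagonal matrix plus the second summand of $K$ with its $l$th factor removed. So it is positive semidefinite.

Equivalently, the block row $(T_\xi u^l_1,\dots,T_\xi u^l_{d_{l-1}})$ has norm at most $1$ at $\xi=1$. It also has norm at most $1$ at $\xi=0$. By unitary invariance and the three-lines theorem, the same holds at $\xi=\theta$. Multiplying this row by the block column $(\beta_kT_\theta g_k)_k$ gives

$$\Big\|\sum_k\beta_ku^l_kg_k\Big\|_\theta\le\|\beta\|\max_k\|g_k\|_\theta.$$

Next, $K$ is block diagonal over cells, and $m^l_k$ is a real scalar on each block. Multiplication by $m_k^l$ therefore scales both $\|\cdot\|_\theta$ and $[\cdot]_\theta$ by at most $1-\tau_l/2$. Both claims now follow from (9) and $\sum_k|\beta_k|\le\kappa$. ∎

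**Lemma C.2 (Sigmoid Step).**

*(a) If $a$ is real and $0<\theta\le\theta'\le1$, then $[a]_\theta\le(\theta/\theta')[a]_{\theta'}$.*

*(b) If $a,a'\in\mathbb C^b$ and $[a]_\theta,[a']_\theta\le\pi/2$, then no entry of $a$ or $a'$ is a pole of $\sigma$, and*

$$[\sigma(a)]_\theta\le\tfrac12[a]_\theta,\qquad\|\sigma(a)\|_\theta\le1+\tfrac12[a]_\theta,\qquad\|\sigma(a)-\sigma(a')\|_\theta\le\|a-a'\|_\theta.$$

*Proof.* (a) For a unit vector $e$, the function $\mathrm{Im}\,(e^*(T_\xi a)e)$ is bounded and harmonic on the strip $0\le\mathrm{Re}\,\xi\le\theta'$. It vanishes on the left edge, where $T_\xi a$ is Hermitian. On the right edge its modulus is at most $[a]_{\theta'}$. By the maximum principle for a strip, its modulus at $\xi=\theta$ is at most $(\theta/\theta')[a]_{\theta'}$. Take the supremum over $e$.

(b) Let $\mathcal P$ be the set of odd integer multiples of $\pi$, so that $\sum_{\mu\in\mathcal P}\mu^{-2}=1/4$. With $\mu$ and $-\mu$ summed together, the partial fraction expansion of $\sigma$ is

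$$\sigma(t)=\tfrac12+\sum_{\mu\in\mathcal P}(t-i\mu)^{-1}.$$

If $\|\mathrm{Im}\,X\|\le\pi/2$, then $|\mathrm{Im}\,(e^*(X-i\mu)e)|\ge|\mu|/2$ for every unit vector $e$. Hence $X-i\mu$ is invertible and $\|(X-i\mu)^{-1}\|\le2/|\mu|$. For Hermitian $X$ the bound is $1/|\mu|$.

For two such diagonalizable matrices $X,X'$, the resolvent identity gives
$$\|\sigma(X)-\sigma(X')\|\le\|X-X'\|,$$
with an extra factor $1/2$ if $X'$ is Hermitian.

Take $X=T_\theta a$, so that $\sigma(X)=T_\theta\sigma(a)$. The choice $X'=T_\theta a'$ gives the third inequality. The choice $X'=(X+X^*)/2$ gives the first two, because $\|X-X'\|=[a]_\theta$ and $\sigma(X')$ is Hermitian with norm at most $1$. ∎

Part (a) is what handles large gain. Lowering $\theta$ at each layer keeps the matrices $T_\theta a^l_j$ away from the poles of $\sigma$.

**Lemma C.3 (Network Bound).** *With $\omega$ and $\rho$ as in Theorem V.1, each $\ell(\eta;\cdot)$ is holomorphic on $\mathcal W_\rho$, and $\|\ell(\cdot\,;\mathbf W)\|_\omega\le12d_y$ for all $\mathbf W\in\mathcal W_\rho$.*

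*Proof. Real weights.* Let $\mathbf W\in\mathcal W$ and $\tau=1/q$. For $0\le l\le L$ define

$$\Gamma_l=\prod_{i\le l}\max(1,\kappa_i),\qquad\omega_l=\min(1,q/\Gamma_l),\qquad\alpha_l=\tfrac32\tau\Gamma_l\omega_l\in\big[\tfrac32\tau,\tfrac32\big].$$

We show by induction that $[h^l_k]_{\omega_l}\le\alpha_l/2$ and $\|h^l_k\|_{\omega_l}\le1+\alpha_l/2$. This is clear for $l=0$.

Assume it for $l-1$, and write $\alpha=\alpha_{l-1}$. Lemma C.1, together with $\tau\le\min(1,2\alpha/3)$, gives

$$[a^l_j]_{\omega_{l-1}}\le\kappa_l\Big(\frac\alpha2\Big(1-\frac\tau2+\frac\tau{\sqrt3}\Big)+\frac\tau{\sqrt3}\Big)\le\kappa_l(0.54\,\alpha+0.39\,\alpha)\le\kappa_l\alpha.$$

By Lemma C.2(a),
$$[a^l_j]_{\omega_l}\le(\omega_l/\omega_{l-1})\,\kappa_l\alpha\le\alpha_l<\pi/2.$$
Lemma C.2(b) completes the induction. Since $\omega=\omega_L\le\omega_l$, Lemma C.2(a) also gives $[a^l_j]_\omega\le3/2$ for all $l$ and $j$.

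*Complex weights.* Let $\|\Delta\|<\rho$, and mark quantities computed at $\mathbf W+\Delta$ with a hat. Put
$$t_l=4(2^l-1)\Gamma_l\sqrt d\,\rho<1/15.$$
We show by induction that $\|\hat h^l_k-h^l_k\|_\omega\le t_l$ and $\|\hat h^l_k\|_\omega\le2$. Again $l=0$ is clear. We have

$$\hat a^l_j-a^l_j=\sum_k(\mathbf W_l)_{jk}\,v^l_k\,(\hat h^{l-1}_k-h^{l-1}_k)+\sum_k(\Delta_l)_{jk}\,v^l_k\,\hat h^{l-1}_k.$$

By Lemma C.1, $\|\hat a^l_j-a^l_j\|_\omega\le2\kappa_lt_{l-1}+4\sqrt d\,\rho\le t_l$. Thus $[\hat a^l_j]_\omega\le3/2+1/15<\pi/2$, and Lemma C.2(b) completes the induction.

No pre-activation meets a pole, so $\ell$ is holomorphic. Finally,
$$\ell=\sum_j(\hat h^L_j)^2-2\sum_jv^{L+1}_j\hat h^L_j .$$
The first sum has norm at most $4d_y$ by submultiplicativity. The second sum has norm at most $4d_y$ by Lemma C.1. Hence $\|\ell\|_\omega\le12d_y$. ∎

Lemma C.3 gives condition (i) of Definition 1. For (ii), let $g=\ell(\cdot\,;\mathbf W)$ with $\mathbf W\in\mathcal W_\rho$. Hölder's inequality in an eigenbasis of $K$, together with (10), gives $\mathbf 1^TK^{-\omega}\mathbf 1\le b^{1-\omega}M^\omega$. Since $K\succeq I$,

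$$\|K^{-1/2}g\|\le\|K^{-\omega/2}g\|=\|(T_\omega g)K^{-\omega/2}\mathbf 1\|\le12d_y\sqrt M\,b^{(1-\omega)/2}.\tag{11}$$

*The signs.* We use the walk of [16], [17], and include its short analysis. With $e_i$ the standard basis, let
$$\phi_t=2^{-L-3}K^{1/2}(e_{2t-1}-e_{2t}),\qquad t=1,\dots,b/2,$$
so that $\|\phi_t\|\le1$. Start from $\Sigma_0=0$.

At step $t$, declare failure if $|\langle\Sigma_{t-1},\phi_t\rangle|>c$. Otherwise draw $s_{2t-1}=\pm1$ with mean $-\langle\Sigma_{t-1},\phi_t\rangle/c$, and set $s_{2t}=-s_{2t-1}$ and $\Sigma_t=\Sigma_{t-1}+s_{2t-1}\phi_t$. The inner product is a scaled signed sum of $O(t)$ entries of $K$, so the total cost is $O(b^2)$ units.

Let $\mathcal A_t$ be the event of no failure through step $t$. We claim that

$$\mathbb E\big[\mathbb 1_{\mathcal A_t}e^{\langle\chi,\Sigma_t\rangle}\big]\le e^{c\|\chi\|^2/2}\qquad\text{for all }\chi\in\mathbb R^b.\tag{12}$$

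Put $\chi'=\chi-\langle\chi,\phi_t\rangle\phi_t/c$. By Hoeffding's lemma, applied conditionally on the past, the left side is at most
$$e^{\langle\chi,\phi_t\rangle^2/2}\;\mathbb E\big[\mathbb 1_{\mathcal A_{t-1}}e^{\langle\chi',\Sigma_{t-1}\rangle}\big].$$
Since $c\ge1\ge\|\phi_t\|^2$, we have $c\|\chi'\|^2\le c\|\chi\|^2-\langle\chi,\phi_t\rangle^2$. So (12) follows by induction.

By Chernoff's bound, the first failure occurs at any given step with probability at most $2e^{-c/2}$. The total failure probability is therefore at most $be^{-c/2}$.

On success, $\mathrm{Re}\,\lambda\sum_is_ig_i=\langle\chi,\Sigma_{b/2}\rangle$ for $\chi=2^{L+3}K^{-1/2}\mathrm{Re}(\lambda g)$. By (11), $\|\chi\|\le|\lambda|A\,b^{(1-\omega)/2}$. Thus (12) gives (2), and (5) follows from Theorem II.1. ∎

### D. Proofs of Corollary III.2, Theorem IV.1 and Corollary V.2

Corollary III.2 is Theorem V.1 with $L=1$, using the better of $q=1$ and $q=\lceil\Gamma\rceil$.

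The DA loss is a $2$-NN loss with $\mathbf y=\mathbf x$ and $\mathbf z^2=\mathbf 1$, composed with the linear map $\mathbf W\mapsto(\mathbf W,\mathbf W^T)$. This map multiplies distances by $\sqrt2$. So the DA admits $(\omega,A,\rho/\sqrt2)$-halving with $M=q^{d_x}$, and Theorem IV.1 follows from Theorem II.1.

For Corollary V.2, take $q=1$, $\theta=\omega=1$ and $\rho=1/\sqrt d$. On $\mathcal W_\rho$, Lemma C.1 gives
$$\|a^l_j\|_\theta\le2(\kappa_l+1)\max_k\|h^{l-1}_k\|_\theta .$$
If the activation is $\sum_r c_rt^r$, then submultiplicativity gives $\|h^l_j\|_\theta\le\sum_r|c_r|\,\|a^l_j\|_\theta^r$. By induction, these norms are bounded in terms of the activation and $\kappa_1,\dots,\kappa_L$ alone. Hence $\|\ell\|_\theta\le C''d_y$ for such a constant $C''$. The argument from (11) onward applies with $C''$ in place of $12$. ∎

### E. Proof of Theorem V.3

We use Le Cam's two-point method. Let $t=1/(8\sqrt n)$. Under $P_\pm$, take $\mathbf x=\mathbf 1$ and $\mathbf y=Y\mathbf 1$, where $Y\sim\mathrm{Bernoulli}(\tfrac12\pm t)$ is independent of the masks. The Kullback–Leibler divergence per example is at most $16t^2$. By Pinsker's inequality, the laws of the two $n$-samples are at total variation distance at most $1/2$.

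Let $f_\pm$ be the two objectives, and put $\varphi_\pm=\|\nabla\tilde f_\pm\|$. Write $\bar{\mathbf h}=\mathbf h^{L-1}*\mathbf z^L$ and $\mathbf a=\mathbf W_L\bar{\mathbf h}$. Then $\nabla_{\mathbf W_L}f_\pm=F\mp tH$, where

$$F_{jk}=2\,\mathbb E\big[(\sigma(a_j)-\tfrac12)\sigma'(a_j)\bar h_k\big],\qquad H_{jk}=2\,\mathbb E\big[\sigma'(a_j)\bar h_k\big]>0.$$

Since $(\sigma(a)-\tfrac12)a\ge0$ for real $a$, we have $\langle F,\mathbf W_L\rangle\ge0$.

Let $V$ be the matrix with all entries equal to $w_L$. Both $V$ and $-V$ are feasible last layers, within Euclidean distance $2\|V\|_F$ of $\mathbf W_L$. By the definition of the normal cone,

$$\begin{aligned}2\|V\|_F\,(\varphi_++\varphi_-)&\ge\langle F-tH,\mathbf W_L-V\rangle+\langle F+tH,\mathbf W_L+V\rangle\\&=2\langle F,\mathbf W_L\rangle+2t\langle H,V\rangle\ \ge\ 2t\langle H,V\rangle.\end{aligned}$$

The function $\langle H,V\rangle/\|V\|_F$ is positive and continuous on the compact set $\mathcal W$, and it does not depend on $t$. Let $c_1>0$ be its minimum. Then $\varphi_+^2+\varphi_-^2\ge c_1^2t^2/2$ on all of $\mathcal W$.

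The two sample laws have a common part of mass at least $1/2$. Hence, for any estimator, randomized or not,

$$\mathbb E_+\,\varphi_+^2(\hat{\mathbf W})+\mathbb E_-\,\varphi_-^2(\hat{\mathbf W})\ge c_1^2t^2/4.$$

The theorem follows with $c_0=c_1^2/512$. ∎
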